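\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\regr}{\mathrm{Reg}}
\newcommand{\base}{\mathrm{base}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\begin{document}

\title{A Short Lagrangian Proof of the Regret Bound for Bi-Level Online Provisioning and Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the bi-level algorithm BLOL of Liu, Koksal and Shi, in which online gradient descent sets the budget of an unknown constrained Markov decision process. We give a short proof that the unmodified algorithm, with high probability, meets every budget and has regret $\tO(ST^3\sqrt{AK}/\gamma)+\tO(\log K)$. The proof compares the algorithm directly with the benchmark, through the Lagrangian of the linear program solved in each episode. It needs two lemmas, and its only outside tools beyond elementary probability are linear programming duality and the empirical Bernstein inequality. It also covers episodes whose budget exceeds the benchmark budget, where the original argument has a gap. The coefficient of our logarithmic term depends on the instance when the baseline policy has nearly maximal loss, and an example shows that this is unavoidable.
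\end{abstract}

\section{Introduction}

A network operator reserves resources for a slice on a slow time scale, and a scheduler spends them on a fast one. Liu, Koksal and Shi~\cite{lks} model the first task as online convex optimization (OCO) with switching costs, and the second as a constrained Markov decision process (CMDP) whose threshold is the reserved budget. Their algorithm BLOL passes the multiplier of the scheduler's budget constraint to the operator. Their main result~\cite[Theorem~1]{lks} bounds its regret against the best fixed budget and policy.

For OCO alone, gradient descent has logarithmic regret on strongly convex costs~\cite{hak}. However, this requires valid subgradients, whereas the multiplier comes from an estimated model.

For CMDPs with a fixed threshold, safe learning is achieved by adding a bonus to the consumption and subtracting a larger one from the loss. This design appears for bandits in~\cite{pacchiano}, whose multi-armed analysis also uses the dual linear program (LP), and for CMDPs in~\cite{optpess,dope,dopeplus}. The lower level of BLOL adapts DOPE~\cite{dope}. However, these analyses only compare with policies that meet the learner's own threshold.

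The proof in~\cite{lks}, which is the only one we know, joins the two theories through twelve lemmas and a proposition. It introduces an optimal policy for each budget, proves optimism by mixing that policy with a baseline, establishes convexity and sensitivity of the optimal value, and compares true and surrogate value functions.

Two difficulties must be handled. \emph{(i) The bonus is tuned to the current budget $b_k$, not to the benchmark budget $b^*$.} The optimism lemma of~\cite{lks} therefore does not apply at $b^*<b_k$, and Appendix~B of~\cite{lks} bounds the error at $b^*$ with the sign opposite to the one needed. \emph{(ii) The LP evaluates the bonus under an optimistic model.} The bonus sum in~\cite{lks} is bounded only under the true model. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove the regret and safety theorems of~\cite{lks} for the same algorithm, assumptions and confidence level. One Lagrangian inequality (Lemma~\ref{lem:dual}) replaces the intermediate policies, the mixing argument and all the value functions of the budget, and it resolves (i).
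\item We derive the required bonus estimates, including (ii) and feasibility after the warm-up, from one sum of inverse visit counts (Lemma~\ref{lem:stat}). The techniques here are standard: the simulation lemma~\cite{ks} and the $(1+1/T)$ recursion of~\cite{azar}.
\item We show that the coefficient of the logarithmic term cannot be polynomial in the basic parameters uniformly over all instances (Proposition~\ref{prop:lower}). The proofs of the theorems do not use this example.
\end{itemize}

\emph{Notations:} We write $[K]=\{1,\dots,K\}$ and $a\vee b=\max\{a,b\}$. The symbol $\tO$ hides logarithmic factors. As in~\cite{lks}, the term $\tO(\log K)$ also hides a coefficient that does not depend on $K$.

\section{Problem Formulation}

We recall the model of~\cite{lks}, which has $K$ episodes of $T$ slots each.

\subsection{Upper-Level Budget Provisioning}

Before episode $k$, the agent picks $b_k\in\gB=[B_0,T]$. It pays $f_k(b_k)+\alpha(b_k-b_{k-1})^2$, where $b_0=0$. The function $f_k$ is revealed after the episode. It is differentiable and $\theta$-strongly convex with $|f_k'|\le F$, and is otherwise arbitrary.

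\subsection{Lower-Level Stateful Scheduling}

The agent then runs a randomized Markov policy $\pi_k$ in an MDP with $S$ states, $A$ actions and a fixed initial state. The losses $l_t(s,a)$ and consumptions $d_t(s,a)$ are known and lie in $[0,1]$. The transition kernels $P=(P_t)_{t\in[T]}$ are unknown. For any stage function $g$ and model $P'$, let
\[
V_g(\pi;P')=\E_{\pi,P'}\Big[\sum\nolimits_{t=1}^T g_t(s_t,a_t)\Big],\qquad V_g(\pi)=V_g(\pi;P).
\]
The agent knows a baseline policy $\pi_\base$ and its consumption $b_\base=V_d(\pi_\base)$, and the slack $\gamma=B_0-b_\base$ is positive.

\subsection{Cross-Level Coupling and Performance Metric}

Each episode must satisfy $V_d(\pi_k)\le b_k$. Given a weight $\beta>0$, let $(b^*,\pi^*)$ be the best fixed pair in hindsight with $b^*\in\gB$ and $V_d(\pi^*)\le b^*$. The regret is
\[
\regr(K)=\sum\nolimits_{k=1}^K\Big[f_k(b_k)-f_k(b^*)+\beta\big(V_l(\pi_k)-V_l(\pi^*)\big)+\alpha(b_k-b_{k-1})^2\Big].
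\]
We charge the benchmark no switching cost, which can only increase the regret.

\section{The Bi-Level Algorithm}

This section restates BLOL~\cite{lks}. Fix $\delta\in(0,1/3)$ and put
\[
L=\log(2SATK/\delta)>1,\qquad H=6S^2AT^2L^2,\qquad K_0=\lceil 36T^2H/\gamma^2\rceil .
\]
This makes explicit the warm-up length $K_0=\tO(S^2AT^4/\gamma^2)$ of~\cite{lks}. Any larger value of that order also works.

\subsection{Upper Level OCO via Dual Feedback}

For $k\le K_0$, the algorithm runs $\pi_\base$ and keeps $b_k=b_{k+1}=B_0$. For $k>K_0$, it receives a multiplier $\lambda_k$ from the lower level and sets
\begin{equation}\label{eq:update}
b_{k+1}=\mathrm{Proj}_{\gB}\Big(b_k-\frac{\hat h_k}{\theta(k-K_0)}\Big),\qquad \hat h_k=f_k'(b_k)-\beta\lambda_k .
\end{equation}

\subsection{Lower Level Learning Under a Dynamic Budget}

Let $n_{k,t}(s,a)$ count the visits to $(s,a)$ in slot $t$ before episode $k$, and let $x_{k,t}(s,a)=L/(n_{k,t}(s,a)\vee1)$. Let $\hat p$ be the empirical frequency of a next state $s'$ in those visits, with $\hat p=0$ if there are none. The confidence set $\gP_k$ consists of the models $P'$ such that, for all $t,s,a,s'$ and with $x=x_{k,t}(s,a)$,
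\begin{equation}\label{eq:conf}
|P_t'(s'|s,a)-\hat p|\le\beta^p_{k,t}(s,a,s')\triangleq 2\sqrt{\hat p(1-\hat p)x}+14x/3 .
\end{equation}
Define the bonus, its expected total, and its weight by
\[
e_{k,t}(s,a)=T\sum\nolimits_{s'}\beta^p_{k,t}(s,a,s'),\qquad
\epsilon_k(\pi,P')=V_{e_k}(\pi;P'),\qquad
m_k=\frac{T}{b_k-b_\base}\in[1,T/\gamma].
\]
For $k>K_0$, the pair $(\pi_k,P_k)$ is any solution of
\begin{equation}\label{eq:lp}
v_k=\min_{\pi,\;P'\in\gP_k}\big\{V_l(\pi;P')-m_k\epsilon_k(\pi,P')\;:\;V_d(\pi;P')+\epsilon_k(\pi,P')\le b_k\big\}.
\end{equation}
The algorithm solves (\ref{eq:lp}) as an LP in the occupancy measure of $(s_t,a_t,s_{t+1})$, and $\lambda_k\ge0$ is any optimal multiplier of the budget constraint. (If the LP is infeasible, take $\pi_k=\pi_\base$ and $\lambda_k=0$.) We abbreviate $\epsilon_k=\epsilon_k(\pi_k,P_k)$. The constraint gives $\epsilon_k\le T$. By LP duality, for every $\pi$ and every $P'\in\gP_k$,
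\begin{equation}\label{eq:lag}
v_k\le\gL_k(\pi,P')\triangleq V_l(\pi;P')+\lambda_k\big(V_d(\pi;P')-b_k\big)+(\lambda_k-m_k)\,\epsilon_k(\pi,P'),
\end{equation}
with equality at $(\pi_k,P_k)$.

\section{Regret Analysis and Budget Guarantee}

\subsection{Regret Decomposition}

For $k>K_0$, strong convexity of $f_k$ gives
\begin{equation}\label{eq:decomp}
f_k(b_k)-f_k(b^*)+\beta\big(V_l(\pi_k)-V_l(\pi^*)\big)
\le\underbrace{\hat h_k(b_k-b^*)-\tfrac{\theta}{2}(b_k-b^*)^2}_{\text{gradient descent term}}+\beta r_k,
\end{equation}
where
\[
r_k\triangleq V_l(\pi_k)-V_l(\pi^*)+\lambda_k(b_k-b^*).
\]
The gradient descent term will telescope. It remains to show that the bonuses $\epsilon_k$ have a small sum and that they control $r_k$.

\subsection{Lower-Level Estimation Bound}

\begin{lemma}[Bonus estimates]\label{lem:stat}
Let $M=7ST^2L$. On an event $\gG$ of probability at least $1-3\delta$, the following hold.
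\begin{enumerate}[label=(\alph*)]
\item For all $k$, we have $P\in\gP_k$. For all $\pi$, $P'\in\gP_k$ and $g\in\{l,d\}$, we have $|V_g(\pi;P')-V_g(\pi)|\le\epsilon_k(\pi,P')\le M$.
\item For $k>K_0$, we have $\epsilon_k(\pi_\base,P)\le\gamma/2$. In particular, (\ref{eq:lp}) is feasible.
\item $\sum_{k>K_0}\epsilon_k\le 6T\sqrt{HK}+400MH$ and $\sum_{k>K_0}\epsilon_k^2\le 810\,TMH$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:stat} is the only statistical step, and it does not depend on how the budgets are chosen. Its complete proof is in Appendix~\ref{app:stat}.

\subsection{Upper-Level Feedback Bound}

The second-order term of the next bound involves one constant of the instance. Define
\[
\phi(z)=\max\nolimits_\pi\big\{z-V_d(\pi)-(z-b_\base)V_l(\pi)/T\big\}.
\]
This is a maximum of affine functions with slopes in $[0,1]$, so it is $1$-Lipschitz. Let $\kappa_0$ be the least positive value of $\phi(V_d(\sigma))$ over the finitely many deterministic policies $\sigma$, with $\kappa_0=\infty$ if there is none. Set
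\[
\kappa=\big(T-V_l(\pi_\base)\big)\vee\kappa_0>0 .
\]
Thus $\kappa$ depends only on the MDP and the baseline. The algorithm does not use it.

\begin{lemma}[Dual feedback]\label{lem:dual}
On $\gG$, for every $k>K_0$, we have $\lambda_k\le3T^2/\gamma^2$ and
\[
r_k\le m_k\big(9\epsilon_k+w_k^2/\kappa\big),\qquad\text{where } w_k=5M\epsilon_k/\gamma .
\]
\end{lemma}

The idea is to look at the sign of $\lambda_k-m_k$ in (\ref{eq:lag}). If it is not positive, the bonus of the benchmark can be dropped. If it is positive, the baseline forces it to be of order $\epsilon_k$.

\begin{proof}
We drop the index $k$ from $\lambda,m,v,\epsilon,w,r,\gL$ and put $\rho=b_k-b_\base\ge\gamma$, so that $m\rho=T$. Since $v=V_l(\pi_k;P_k)-m\epsilon$ and $m\ge1$, Lemma~\ref{lem:stat}(a) gives
\begin{equation}\label{eq:v}
v\ge-m\epsilon,\qquad V_l(\pi_k)\le v+2m\epsilon .
\end{equation}

\emph{Case 1 ($\lambda\le m$).} Inequality (\ref{eq:lag}) at $(\pi^*,P)$ gives $v\le V_l(\pi^*)+\lambda(b^*-b_k)$. Hence $r\le2m\epsilon$. Also $\lambda\le T/\gamma\le 3T^2/\gamma^2$.

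\emph{Case 2 ($\lambda>m$).} Inequality (\ref{eq:lag}) at $(\pi_\base,P)$ and Lemma~\ref{lem:stat}(b) give
\begin{equation}\label{eq:slater}
\big(T-V_l(\pi_\base)\big)+(\lambda-m)\rho/2\le-v\le m\epsilon .
\end{equation}
Both terms on the left are nonnegative. Hence $v\le0$ and $\lambda-m\le2m\epsilon/\rho$, and so $\lambda\le 3T^2/\gamma^2$. By (\ref{eq:v}) and $b_k-b^*\le\rho$,
\begin{equation}\label{eq:r}
r\le4m\epsilon+m(b_k-b^*)-V_l(\pi^*)\le4m\epsilon+m\phi(b_k).
\end{equation}
It remains to show that $\phi(b_k)\le5\epsilon+w^2/\kappa$. Inequality (\ref{eq:lag}) at an arbitrary pair $(\pi,P)$ gives
\[
m\big(b_k-V_d(\pi)\big)-V_l(\pi)\le-v+(\lambda-m)(T+M)\le m\epsilon(1+4M/\gamma).
\]
The maximum of the left side over $\pi$ is $m\phi(b_k)$. Since $M/\gamma\ge7$, it follows that
\begin{equation}\label{eq:crude}
\phi(b_k)+5\epsilon\le w .
\end{equation}
If $w\ge\kappa$, then $w\le w^2/\kappa$ and we are done.

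Suppose that $w<\kappa$. By (\ref{eq:slater}), $T-V_l(\pi_\base)\le m\epsilon\le w$, so $\kappa=\kappa_0$. Draw a deterministic policy $\sigma$ by sampling $\sigma_t(s)\sim\pi_{k,t}(\cdot|s)$ independently for all $(t,s)$. Under $P_k$, each value of $\sigma$ averages to the corresponding value of $\pi_k$. By (\ref{eq:lag}) and its equality case, every possible $\sigma$ has $\gL(\sigma,P_k)=v$. By averaging and $v\le0$, one of them also satisfies
\[
V_l(\sigma;P_k)+\lambda\epsilon_k(\sigma,P_k)\le V_l(\pi_k;P_k)+\lambda\epsilon\le2\lambda\epsilon .
\]
For this $\sigma$, the identity $\gL(\sigma,P_k)=v$ reads
\[
\lambda\big(b_k-V_d(\sigma;P_k)\big)=V_l(\sigma;P_k)+(\lambda-m)\epsilon_k(\sigma,P_k)-v\in[0,3\lambda\epsilon].
\]
Since $\epsilon_k(\sigma,P_k)\le2\epsilon$, Lemma~\ref{lem:stat}(a) gives $|b_k-V_d(\sigma)|\le5\epsilon$. Then (\ref{eq:crude}) gives $\phi(V_d(\sigma))\le w<\kappa_0$. By the definition of $\kappa_0$, we have $\phi(V_d(\sigma))\le0$, and hence $\phi(b_k)\le5\epsilon$.
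\end{proof}

\subsection{Final Regret Bound and Safety Guarantee}

\begin{theorem}[Total regret of BLOL]\label{thm:regret}
With probability at least $1-3\delta$,
\[
\regr(K)\le135\,\beta L\,\frac{ST^3\sqrt{AK}}{\gamma}+CL^5=\tO\big(ST^3\sqrt{AK}/\gamma\big)+\tO(\log K),
\]
where $C$ is a fixed polynomial in $S,A,T,F,\alpha,\beta,1/\theta,1/\gamma$ and $1/\kappa$.
\end{theorem}

This is~\cite[Theorem~1]{lks} with an explicit leading constant. The coefficient $C$ does not depend on $K$, $\delta$ or the sequence $(f_k)$.

\begin{proof}
We work on $\gG$. By Lemma~\ref{lem:dual}, $|\hat h_k|\le G\triangleq F+3\beta T^2/\gamma^2$. Put $j=k-K_0$ and $D_k=(b_k-b^*)^2$. The projection in (\ref{eq:update}) is nonexpansive, so $D_{k+1}\le D_k-2\hat h_k(b_k-b^*)/(\theta j)+G^2/(\theta j)^2$. As in~\cite{hak}, the gradient descent term in (\ref{eq:decomp}) is therefore at most
\[
\frac{\theta(j-1)}{2}D_k-\frac{\theta j}{2}D_{k+1}+\frac{G^2}{2\theta j},
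\]
and these bounds sum to at most $G^2L/(2\theta)$. Since $|b_{k+1}-b_k|\le G/(\theta j)$, the switching costs total at most $\alpha(T^2+2G^2/\theta^2)$. Each warm-up episode adds at most $(F+\beta)T$. Finally, Lemma~\ref{lem:dual} and Lemma~\ref{lem:stat}(c) give
\[
\sum_{k>K_0}r_k\le\frac{T}{\gamma}\Big(54T\sqrt{HK}+3600MH+\frac{25M^2}{\gamma^2\kappa}\cdot810\,TMH\Big).
\]
We have $54T\sqrt{HK}\le135LST^2\sqrt{AK}$. All other terms depend on $K$ only through $L$, with degree at most five.
\end{proof}

\begin{theorem}[Safety guarantee]\label{thm:safe}
On the same event, $V_d(\pi_k)\le b_k$ for all $k\in[K]$.
\end{theorem}

\begin{proof}
For $k\le K_0$, we have $V_d(\pi_k)=b_\base<B_0$. For $k>K_0$, Lemma~\ref{lem:stat}(a) and (\ref{eq:lp}) give $V_d(\pi_k)\le V_d(\pi_k;P_k)+\epsilon_k\le b_k$.
\end{proof}

Because $\kappa\ge T-V_l(\pi_\base)$, the factor $1/\kappa$ matters only when the baseline incurs almost the maximal loss in every slot. For such baselines it cannot be deleted from $C$.

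\begin{proposition}[An instance constant is necessary]\label{prop:lower}
Fix an integer $q\ge16$. Let $T=1$, $A=3$, $\gamma=1/4$, $\alpha=\beta=1$, $\theta=16$, $F=20$, $\delta=0.01$ and $K=S^q$. For all large $S$, there is an instance, with costs $(f_k)$ fixed in advance, on which BLOL has $\regr(K)\ge S^{3/2}\sqrt K/20$ with probability at least $0.05>3\delta$.
\end{proposition}

The statement of~\cite[Theorem~1]{lks} leaves the coefficient in $\tO(\log K)$ unspecified. If it is read as a polynomial in the parameters other than $\kappa$, uniformly over instances, then Proposition~\ref{prop:lower} with large $q$ shows that this reading is false. The proof is in Appendix~\ref{app:lower}.

The uniform reading becomes true if the weight $m_k$ is doubled. The first bracket in (\ref{eq:slater}) is then $2T-V_l(\pi_\base)$, so $T\le m\epsilon$ in Case~2. The first inequality in (\ref{eq:r}) then gives $r\le4m\epsilon+2T\le6m\epsilon$, and neither $\phi$ nor $\kappa$ is needed.

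\section{Conclusion and Future Work}

We derived the regret bound of BLOL from the Lagrangian inequality (\ref{eq:lag}), a bound on the bonuses, and the usual telescoping sum for gradient descent. Lemma~\ref{lem:dual} uses the bonus only through Lemma~\ref{lem:stat}(a) and (b). A natural next step is to combine it with tighter bonuses, such as those of~\cite{dopeplus}, to reduce the dependence on $T$.

\appendices

\section{Proof of Lemma~\ref{lem:stat}}\label{app:stat}

\subsection{High-Probability Event}

We use the empirical Bernstein inequality~\cite[Theorem~4]{mp}, applied to both tails. If $\hat p$ is the mean of $n\ge2$ independent Bernoulli$(p)$ variables and $y>0$, then with probability at least $1-4\exp(-y)$,
\[
|p-\hat p|\le\sqrt{\frac{2\hat p(1-\hat p)y}{n-1}}+\frac{7y}{3(n-1)}.
\]
For $y=2L(n-1)/n$, the right side is the radius in (\ref{eq:conf}). That radius exceeds $1$ when $n\le4L$, and otherwise $y\ge2L-1/2$. Apply the inequality to the first $n$ transitions out of each $(t,s,a)$, for each $s'$ and each $4L<n\le K$. By a union bound, $P\in\gP_k$ for all $k$, except with probability $4S^2ATK\exp(1/2-2L)\le2\delta$.

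Next, let $X_k\in[0,1]$ be the average of $1/(n_{k,t}\vee1)$ over the $T$ pairs visited in episode $k$. Let $Y_k$ be its conditional mean at the start of that episode. Successive visits to one $(t,s,a)$ contribute $1,1,\frac12,\frac13,\dots$, so $\sum_kX_k\le SA(2+\log K)\le2SAL$. Since $\exp(-z)\le1-z/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le k}(Y_i/2-X_i)\big)$ is a supermartingale. By Markov's inequality, $\sum_kY_k\le2\sum_kX_k+2\log(1/\delta)\le6SAL$ with probability at least $1-\delta$. Define $U_k(\pi)=ST\,V_{x_k}(\pi)$. Then $U_k(\pi_k)=ST^2LY_k$, so
\begin{equation}\label{eq:count}
\sum\nolimits_{k=1}^KU_k(\pi_k)\le H .
\end{equation}
Let $\gG$ be the event that (\ref{eq:count}) holds and $P\in\gP_k$ for all $k$.

\subsection{Proof of (a) and (b)}

By Cauchy--Schwarz, $e_{k,t}\le T(2\sqrt{Sx_{k,t}}+5Sx_{k,t})\le7STL$. Thus the bonuses along any trajectory sum to at most $M$. A second use of Cauchy--Schwarz gives
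\begin{equation}\label{eq:true}
\epsilon_k(\pi,P)\le2T\sqrt{U_k(\pi)}+5U_k(\pi).
\end{equation}
Let $J_t(s)\in[0,T]$ be the expected sum of $g$ from state $s$ in slot $t$ under $(\pi,P)$, with $J_{T+1}=0$. Telescoping the Bellman equation along a trajectory of $(\pi,P')$ gives
\[
V_g(\pi;P')-V_g(\pi)=\E_{\pi,P'}\sum\nolimits_t\big\langle(P'_t-P_t)(\cdot|s_t,a_t),\,J_{t+1}-T/2\big\rangle .
\]
The shift by $T/2$ is free because both rows sum to one. The rows differ by at most $2e_{k,t}(s_t,a_t)/T$ in $\ell_1$, so each summand has absolute value at most $e_{k,t}(s_t,a_t)$. This proves (a).

Visit counts only grow, so $U_k(\pi_\base)$ is nonincreasing in $k$. For $k>K_0$, (\ref{eq:count}) therefore gives $U_k(\pi_\base)\le H/K_0\le\gamma^2/(36T^2)$. By (\ref{eq:true}) and $\gamma\le T$, we get $\epsilon_k(\pi_\base,P)\le\gamma/3+5\gamma/36\le\gamma/2$. This proves (b).

\subsection{Proof of (c)}

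If a probability $p$ lies in the interval (\ref{eq:conf}), then
\begin{equation}\label{eq:sqrt}
|\sqrt p-\sqrt{\hat p}|\le4\sqrt x .
\end{equation}
Indeed, if the left side is $z>0$, dividing (\ref{eq:conf}) by $\sqrt p+\sqrt{\hat p}\ge z\vee\sqrt{\hat p}$ gives $z\le2\sqrt x+5x/z$, which fails for $z>4\sqrt x$. Hence, entry by entry,
\[
P_k\le(\sqrt P+8\sqrt x)^2\le(1+1/T)P+128Tx .
\]
Let $W_t(s)\in[0,M]$ be the expected sum of bonuses from state $s$ in slot $t$ under $(\pi_k,P_k)$. Then
\[
W_t(s)\le\E_{a\sim\pi_{k,t}(\cdot|s)}\Big[e_{k,t}(s,a)+128MSTx_{k,t}(s,a)+(1+1/T)\big\langle P_t(\cdot|s,a),W_{t+1}\big\rangle\Big].
\]
Write $U=U_k(\pi_k)$. Unrolling this recursion and using $(1+1/T)^T\le3$ and (\ref{eq:true}), we obtain
\[
\epsilon_k\le3\big(\epsilon_k(\pi_k,P)+128MU\big)\le6T\sqrt U+400MU .
\]
Multiplying by $\epsilon_k\le T$ and using $6T\sqrt U\epsilon_k\le\epsilon_k^2/2+18T^2U$ gives $\epsilon_k^2\le810\,TMU$. Summing both bounds over $k$ with (\ref{eq:count}) and Cauchy--Schwarz proves (c). \hfill$\square$

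\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

When $\lambda_k>m_k$, the Lagrangian (\ref{eq:lag}) penalizes uncertainty. We use this to keep a slightly better action unexplored. All limits are taken as $S\to\infty$.

\subsection{The Instance}

Put $\zeta=\frac15\sqrt{S/K}$, $u=S\zeta$, $R=14SL/3$ and $N=\lfloor R\rfloor$. Actions $0,1,2$ have $(l,d)$ equal to $(1,0)$, $(0,\frac12)$ and $(\frac32u,\frac12-u)$, respectively. Every action leads to a uniformly random next state. The baseline plays action $0$, and $B_0=1/4$. We index episodes by $j=k-K_0$. The service cost is $8(b-1)^2$ for $j<N$, and
\[
f(b)=\log b+16(b-\tfrac12-\zeta)^2\qquad\text{for } j\ge N .
\]
Both costs are $16$-strongly convex on $[\frac14,1]$, with derivatives bounded by $20$.

Write $n_a$ and $e_a$ for the current count and bonus of action $a$, and let $\bar d_a=d_a+e_a$. We have $e_a=R$ if $n_a\le1$, and otherwise $R/n_a\le e_a\le R/n_a+2\sqrt{SL/n_a}$. Hence $\bar d_0=o(1)$ and $e_1\ge N/j$ for $j\ge1$. On $\gG$, (\ref{eq:sqrt}) gives $\beta^p\ge\sqrt{\hat px}+4x\ge\sqrt{x/S}$ for each of the at least $S-1$ next states with $\hat p\le3/4$. Since $x\ge L/K$, we also have $e_1\ge5\zeta$.

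Generate the actions from independent uniform variables $\xi_j\in[0,1]$, playing action $1$ when $\xi_j$ is at most its probability. We work on the event that $\gG$ holds, at least two of $\xi_2,\dots,\xi_N$ are at most $1/(2R)$, and at least $S^{3/2}$ of $\xi_2,\dots,\xi_{S^3}$ are at most $1/(4R)$. The probabilities of the last two conditions tend to $1-\frac32\exp(-\frac12)>0.09$ and to $1$. So this event has probability at least $0.05$ for large $S$.

\subsection{The Trajectory}

Let $b=\frac12+z$ be the budget in episode $j$. Since multipliers are nonnegative, (\ref{eq:update}) gives $b=1$ for $2\le j\le N$. We prove the following by induction on $j\ge2$.
\begin{enumerate}[label=(\roman*)]
\item If $j\ge N$, then $\zeta\vee\frac{1}{(j-1)(j-2)}\le z\le\min\{\frac12,\,2\zeta+\frac{N}{2j}\}$.
\item The policy avoids action $2$, it plays action $1$ with probability at least $b/(2R)$, and $0\le\lambda-1/b\le8z$.
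\end{enumerate}

Assume (i) at $j$ and (ii) in episodes $2,\dots,j-1$. Then $n_2\le1$, so $e_2=R$. The two lower bounds on $e_1$ give $z<e_1$, so $\bar d_0<b<\bar d_1$. The multiplier $\lambda=\frac1b\big(1+z/(\bar d_1-\bar d_0)\big)$ gives actions $0$ and $1$ the same Lagrangian. It gives action $2$ a strictly larger one exactly when
\begin{equation}\label{eq:unused}
z(\bar d_2-\bar d_1)>u(1-\tfrac32b)(\bar d_1-\bar d_0).
\end{equation}
If $n_1\le1$, then $j\le N$ on our event, so $b=1$. In this case (\ref{eq:unused}) says that $\bar d_1-\bar d_0>1$, which is true. If $n_1\ge2$, then $\bar d_2-\bar d_1\ge R/4$ and $1-\frac32b\le\frac14$, so it suffices to check $zR>u\bar d_1$. For $j\le S^3$, this follows from $z\ge S^{-6}>u$ and $\bar d_1\le R$. For $j>S^3$, we have $n_1\ge S^{3/2}$, so $\bar d_1\le1$, while $zR>\zeta S=u$.

Thus the unique LP solution is the mixture of actions $0$ and $1$ that makes the constraint tight, and its multiplier is the one above. Action $1$ has weight $(b-\bar d_0)/(\bar d_1-\bar d_0)\ge b/(2R)$. Since $b(\bar d_1-\bar d_0)\ge1/8$, (ii) follows.

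For $j\ge N$, (ii) shows that the update (\ref{eq:update}) maps $z$ to $(1-c/j)z+2\zeta/j$ for some $c\in[\frac32,2]$. This value lies in $(0,\frac12]$, so the projection is inactive. Substituting the bounds of (i), which hold at $j=N$, gives (i) at $j+1$.

\subsection{The Regret}

In each episode $j\ge N$, the algorithm pays at least $f(\frac12)$, because $f$ increases on $[\frac12,1]$. The budget $\frac12-u$ with action $2$ is feasible and pays
\[
f(\tfrac12-u)+\tfrac32u=f(\tfrac12)-\big(\tfrac12-o(1)\big)u .
\]
The earlier episodes change the regret by $\mathcal O(K_0+N)=o(Ku)$. Therefore $\regr(K)\ge Ku/4=S^{3/2}\sqrt K/20$ for large $S$. \hfill$\square$

\end{document}
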